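# Interactive Components of Gaussian Kernel Models: Linear-Time Identification above Source Exponent 1/2 and Conditional Hardness up to It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate kernel polynomials describe $d$-way interactions among $p$ variables with only $p$ weights. We ask when such models can also be learned without a search of size $p^{d}$. For Gaussian coordinate kernels the answer depends on the exponent $r$ in the classical source condition. We assume noise of constant variance and finite fourth moment. The predictors lie in a cube, have conditional densities bounded above and below, and are either independent or of known distribution.

For $r>1/2$, an algorithm with cost linear in $p$ identifies the variables and components of any fixed sparse model from $O(\log p)$ observations. It converges at a polynomial rate and needs no heredity condition. For $r\le 1/2$, if sparse parities with noise are hard to learn, no algorithm with running time $O(p^A)$, where $A$ is independent of $d$, is uniformly consistent over these models. For a single Gaussian kernel on an unknown set of at most $d$ variables and $1/2<r<1$, the same hypothesis implies that the best rate exponent of such algorithms is exactly $(2r-1)/(4r)$.

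## 1. Introduction

A regression function of many variables often depends on a few of them, which act jointly. Finding these interactions is mainly a computational problem. There are about $p^d$ candidate components of order $d$. This number enters the sample size through its logarithm, but it enters the cost of a direct search in full.

Methods such as COSSO [12] give every component its own weight and pay the full cost. Stagewise methods [9] avoid it by assuming heredity, under which an interaction is accompanied by effects of lower order. They can miss pure interactions.

Guo, Li and Wu [8] proposed a third approach. Their coordinate kernel polynomial $(\sum_\ell w_\ell K_\ell)^d$ contains all interactions up to order $d$ and has only $p$ parameters. They proved a generalization bound that is logarithmic in $p$, and they raised the question of consistent selection of variables and components. Their objective is nonconvex, so the small number of parameters does not by itself give a fast algorithm. This leaves open whether nonparametric interactions in these models can be found with both few observations and little computation.

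This paper answers that question for Gaussian coordinate kernels. We use the source condition $f^*=L_K^rg$ of learning theory [16], in which $r=1/2$ means that $f^*$ lies in the reproducing kernel Hilbert space (RKHS). Under the design and noise assumptions of Section 2.1, the problem changes at this value.

* If $r>1/2$, every active variable changes a one-dimensional second moment of the response, by an amount polynomial in its influence. This gives selection in time linear in $p$.
* If $r\le1/2$, the models contain functions that behave like parities. Under the sparse parity hypothesis, no running time $O(p^A)$ gives uniform consistency for all $d$.

For $1/2<r<1$ and boundedly many active variables, Table 1 gives the exponent $a$ in the mean squared error $m^{-a}$ from $m$ observations.

| Kernel family | Approached in time linear in $p$ | Cannot be exceeded for all $d$ in time $O(p^A)$ |
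|---|---|---|
| One Gaussian kernel on unknown variables | $\frac{2r-1}{4r}$ | $\frac{2r-1}{4r}$ |
| Gaussian ANOVA kernels | $\frac{2r-1}{4r+2}$ | $\frac{2r-1}{4r}$ |
| Coordinate kernel polynomials | $\frac{2r-1}{2d(2d+2r-1)}$ | $\frac{2r-1}{2r}$ |

TABLE 1. Rate exponents, ignoring factors of $\log(pm)$. The last column assumes the sparse parity hypothesis.

Section 2 describes the models and a three-stage algorithm, and Section 3 relates them to earlier work. Upper bounds are stated in Section 4 and lower bounds in Section 5. The proofs are in the appendices.

## 2. Gaussian Coordinate Kernel Models and a Linear-Time Algorithm

### 2.1. Kernels and assumptions

Let $\mathbf x\in[-1,1]^p$ have law $\rho$. Write $\rho_\ell$ for the law of $x_\ell$ and $\rho_{-\ell}$ for the law of the other coordinates $\mathbf x_{-\ell}$. Densities are relative to uniform probability measures. For functions, $\|\cdot\|$ is the norm of $L^2_\rho$.

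**(A1)** For every $\ell$, $B^{-1}\le\rho(x_\ell\mid\mathbf x_{-\ell})\le B$, and the weight $\omega_\ell(\mathbf x)=\rho_\ell(x_\ell)/\rho(x_\ell\mid \mathbf x_{-\ell})$ is known.

**(A2)** $y=f^*(\mathbf x)+\epsilon$, where $\mathbb E[\epsilon\mid\mathbf x]=0$, $\mathbb E[\epsilon^2\mid\mathbf x]$ is an unknown constant, and $\mathbb Ey^4\le M$.

For independent predictors $\omega_\ell=1$, so their marginal densities need not be known.

Fix $\kappa>0$. Let $K_\ell(\mathbf x,\mathbf t)=e^{-\kappa(x_\ell-t_\ell)^2}$ and $K^{\boldsymbol\alpha}=\prod_\ell K_\ell^{\alpha_\ell}$. Denote by $\mathcal K_{d,q}$ the set of convex combinations
$$K=\sum_{\boldsymbol\alpha}\theta_{\boldsymbol\alpha}K^{\boldsymbol\alpha},\qquad \boldsymbol\alpha\in\{0,\dots,q\}^p,\quad|\operatorname{supp}\boldsymbol\alpha|\le d .$$
The families in Table 1 are the following.

* $\mathcal G_d$ consists of the single Gaussian kernels $\prod_{\ell\in\mathbf s}K_\ell$ with $|\mathbf s|\le d$.
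* $\mathcal A_d=\mathcal K_{d,1}\supset\mathcal G_d$ consists of the ANOVA kernels, which have one weight per component as in COSSO.
* $\mathcal P_d\subset\mathcal K_{d,d}$ consists of the kernels $(\sum_\ell w_\ell K_\ell)^d$ of [8], with $w_\ell\ge0$ and $\sum_\ell w_\ell=1$.

With $L_Kg=\int K(\cdot,\mathbf t)g(\mathbf t)\,d\rho(\mathbf t)$, put
$$\mathcal F_r(\mathcal K)=\{L_K^rg:\ K\in\mathcal K,\ \|g\|\le1\}.$$
The learner does not know $K$. Since $\|L_K\|\le1$, these classes shrink as $r$ grows, so our upper bounds for $r=1$ also hold for $r>1$. The class $\mathcal F_{1/2}(\mathcal P_d)$ is a union of RKHS unit balls. Up to scale it is the hypothesis class of [8].

The *influence* of variable $\ell$ is
$$I_\ell=\sup_{z,z'\in[-1,1]}\int\big(f^*(z,\mathbf x_{-\ell})-f^*(z',\mathbf x_{-\ell})\big)^2d\rho_{-\ell},$$
and $S^*=\{\ell:I_\ell>0\}$ is the set of active variables.

### 2.2. Second moment screening

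Define
$$V_\ell(z)=\int f^*(z,\mathbf x_{-\ell})^2\,d\rho_{-\ell},\qquad c_{\ell j}=\operatorname{Cov}\big(V_\ell(x_\ell),x_\ell^j\big).$$
The weight $\omega_\ell$ turns $\rho$ into $\rho_\ell\otimes\rho_{-\ell}$. By (A2),
$$c_{\ell j}=\mathbb E[\omega_\ell y^2x_\ell^j]-\mathbb E[\omega_\ell y^2]\,\mathbb E[x_\ell^j].\tag{1}$$
Take $2m$ independent observations, with $m\ge3$. Estimate (1) by averages over the first $m$, after truncating $y^2$ at $\sqrt{m/\log(pm)}$, and call the result $\hat c_{\ell j}$. For a threshold $\tau$, select
$$\hat S=\Big\{\ell:\ \max_{1\le j\le J}|\hat c_{\ell j}|>\tau/2\Big\},\qquad J=1+\lceil\log_2m\rceil .$$

### 2.3. Refitting

On the other $m$ observations, let $\hat f$ minimize $\frac1m\sum_i(y_i-f(\mathbf x_i))^2+\gamma\|f\|_{\hat K}^2$, where $\gamma=m^{-1/3}$ and
$$\hat K=\bigg(\frac{1+\sum_{\ell\in\hat S}\sum_{a=1}^qK_\ell^a}{1+q|\hat S|}\bigg)^d .$$
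Given the values of the weights, the two stages cost $O(m^2p+m^3)$ operations for fixed $d$ and $q$. Neither stage uses $r$.

### 2.4. Post-training component selection

Write $f=\sum_{\mathbf s}f_{\mathbf s}$ for the orthogonal ANOVA decomposition under the uniform measure, and $\|\cdot\|_U$ for the corresponding $L^2$ norm. Select the nonempty sets $\mathbf s\subset\hat S$ with $\|\hat f_{\mathbf s}\|_U>m^{-1/12}$. The function $\hat f$ is a sum of products of univariate functions, so these norms reduce to one-dimensional integrals. The cost of this stage depends on $|\hat S|$ and not on $p$.

## 3. Connections with Existing Work

Screening through second moments is an established idea. Jiang and Liu [10] use conditional variances in index models. Fan, Kong, Li and Lv [7] correlate $y^2$ with $x_\ell^2$ in quadratic regression. Their general screening theorem assumes that these correlations are large, and they compute them for independent Gaussian predictors. Andoni, Panigrahy, Valiant and Zhang [2] use the squared response to learn sparse polynomials. For a polynomial, the leading coefficient of $V_\ell$ is a sum of squares and cannot vanish. Gaussian kernel models have no leading coefficient, and we show that $V_\ell$ can be constant when $r=1/2$. What is new in our upper bounds is that $r>1/2$ rules this out quantitatively.

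Several methods learn coordinate weights at a cost per iteration that is linear in $p$ [1, 8, 13, 20]. For a pure interaction of order $d$, Liu and Ruan [13] prove recovery from about $p^{2(d-1)}\log p$ binary responses. Zhu, Davis, Drusvyatskiy and Fazel [20] use $p^{d-1+\delta}$ observations for polynomial targets on the hypercube. Their assumptions differ from ours and allow parities.

Joshi, Misiakiewicz and Srebro [11] characterize the statistical query complexity of a fixed sparse model through its detectable sets of variables. For independent predictors, Theorem 4.1 shows that every active variable is detectable on its own, uniformly over an infinite-dimensional class. Defilippis et al. [6] relate powers of the link function to computational thresholds in noisy index models. Powers of $f^*$ play a similar role in our reduction.

The proofs use several classical tools. Lemma A.2 is a quantitative case of Borel's theorem on the independence of exponentials [5]. Appendix C combines Hermite–Padé approximation [14] with Smolyak's construction [17]. The hard functions are continuous analogues of correlation-immune functions [15]. The use of average-case reductions for statistical lower bounds follows [3].

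## 4. Selection Consistency and Error Bounds

In this section assume (A1), (A2) and $f^*\in\mathcal F_r(\mathcal K_{d,q})$ with $1/2<r\le1$. Fix
$$0<\zeta<\frac{2r-1}{q(2q+2r-1)}.$$
If $f^*\in\mathcal F_r(\mathcal G_d)$, take $q=1$. In that case any $0<\zeta<\frac{2r-1}{2r}$ is allowed.

**Theorem 4.1.** *There is a constant $C_1$, depending only on $r,\zeta,q,\kappa,B$, with the following property. If $0<\tau\le1$, $J!\ge\tau^{-2}$ and $\max_{1\le j\le J}|c_{\ell j}|\le\tau$, then $I_\ell\le C_1\tau^\zeta$.*

In the next two theorems, $C_0\ge1$ is a constant depending only on $B$ and $M$, and
$$C_0\sqrt{\log(pm)/m}\le\tau\le1 .$$
Constants $C$ depend only on $r,\zeta,d,q,\kappa,B,M$, and on $p_*$ where it appears.

**Theorem 4.2.** *With probability at least $1-1/m$,*
$$\{\ell:I_\ell>C_1\tau^\zeta\}\subset\hat S\subset S^*.$$
*Suppose also that $|S^*|\le p_*$, that $I_\ell>C_1\tau^\zeta$ on $S^*$, and that every nonzero $f^*_{\mathbf s}$ with $\mathbf s\neq\emptyset$ has $\|f^*_{\mathbf s}\|_U>2m^{-1/12}$. Then the active variables and these components are selected exactly, with probability at least $1-Cm^{-1/6}$.*

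Thus $m\ge C(\min_{S^*}I_\ell)^{-2/\zeta}\log(pm)$ suffices for variable selection, whatever the number of active variables.

**Theorem 4.3.** *(a) If $|S^*|\le p_*$ and $\tau=C_0\sqrt{\log(pm)/m}$, then*
$$\mathbb E\|\hat f-f^*\|^2\le C\Big(\frac{\log(pm)}m\Big)^{\zeta/2}.$$
*(b) If the predictors are independent, then without any sparsity assumption*
$$\mathbb E\|\hat f-f^*\|^2\le C\big(\tau^{\zeta/2}+\tau^{-d}m^{-1/3}\big).$$

When $\log(pm)/m$ is small, taking $\tau=(\log(pm)/m)^{1/(4d)}$ in (b) gives the rate $(\log(pm)/m)^{\zeta/(8d)}$.

## 5. Computational Lower Bounds

A *noisy parity example* for a set $S\subset\{1,\dots,n\}$ consists of a uniform $\boldsymbol\sigma\in\{\pm1\}^n$ and a label $\sigma_0$. The label is $\prod_{i\in S}\sigma_i$, flipped independently with probability $1/4$.

**Sparse parity hypothesis.** *For every $A$ there is $k$ such that no randomized algorithm with running time $O(n^A)$ recovers every $S$ of size $k$ from such examples, with probability at least $1/2$, for all large $n$.*

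The known algorithms take time $n^{\Omega(k)}$ [19], and the analogous statement for statistical queries is a theorem [4].

Algorithms may store constants that depend on the dimension. We describe reductions with exact real numbers and suppress rounding, as is customary. The reductions use rejection sampling and biased coins whose probabilities are needed only to accuracy $p^{-O(A)}$.

For $A\ge1$, an *$A$-learner* knows $\rho$, draws $m=m(p)\ge3$ observations and runs in time $O(p^A)$. It returns any function $\hat f$ that can be evaluated in time $O(p^A)$. Let $\mathcal R_r(\mathcal K)$ be the supremum of $\mathbb E\|\hat f-f^*\|^2$ over those $f^*\in\mathcal F_r(\mathcal K)$ with at most $d$ active variables. The noise is standard logistic and independent of $\mathbf x$, so (A2) holds.

Both theorems below assume the sparse parity hypothesis. Each bound holds for every $A$-learner and infinitely many $p$, with $c>0$ independent of $m$ and $p$.

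**Theorem 5.1.** *For every $A$ there is $d_0$ such that the following hold for $d\ge d_0$.*

*(a) There is a design satisfying (A1), made of independent blocks of bounded size, such that for $\mathcal K=\mathcal P_d$ or $\mathcal A_d$,*
$$\mathcal R_r(\mathcal K)\ge\begin{cases}c,&0<r\le1/2,\\ c\,m^{-(2r-1)/(2r)},&1/2<r\le1.\end{cases}$$

*(b) Under the uniform design, for $\mathcal K=\mathcal P_d$, $\mathcal A_d$ or $\mathcal G_d$,*
$$\mathcal R_r(\mathcal K)\ge\begin{cases}c,&0<r<1/2,\\ c\,m^{-(2r-1)/(2r)}(\log m)^{-d},&1/2\le r\le1.\end{cases}$$

**Theorem 5.2.** *Let $1/2<r<1$. For every $A$ and $\varepsilon>0$ there are $d$ and a design satisfying (A1) such that*
$$\mathcal R_r(\mathcal A_d)\ge\mathcal R_r(\mathcal G_d)\ge c\,m^{-\frac{2r-1}{4r}-\varepsilon}.$$

For $\mathcal G_d$ this matches the exponent in Theorem 4.3(a).

## 6. Conclusion and Discussions

Under (A1), (A2) and the sparse parity hypothesis, sparse Gaussian coordinate kernel polynomial models of every degree can be learned uniformly in time linear in $p$ exactly when $r>1/2$. The positive results concern the algorithm of Section 2. We do not prove selection consistency for the minimizer of the nonconvex objective in [8].

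The constant noise variance cannot simply be dropped. Under the uniform design, let $\psi(z)=\frac12\int_{-1}^1e^{-\kappa(z-t)^2}t\,dt$, which is odd. Given a noisy parity example, draw each $x_i$ from the density $1+\sigma_i\psi$ and set $y=\sigma_0$. Then $\mathbf x$ is uniform, and $\mathbb E[y\mid\mathbf x]=\frac12\prod_{i\in S}\psi(x_i)$ lies in $\mathcal F_1(\mathcal G_k)$. Variable selection from binary responses is therefore hard even for $r=1$.

Three questions remain open: the exact exponents for $\mathcal A_d$ and $\mathcal P_d$, consistency at $r=1/2$ under the uniform design, and learning under unknown dependence among the predictors.

## Appendix A. Proof of Theorems 4.1, 4.2 and 4.3

Constants may change from line to line. We use two elementary facts.

* **(F1)** For all $C,\varepsilon>0$, we have $C^n\le C_\varepsilon((n-1)!)^\varepsilon$ for $n\ge1$.
* **(F2)** In a fixed number of variables, the absolute values of the coefficients of a polynomial $P$ of degree at most $n$ sum to at most $C^{n+1}\|P\|_U$. This follows by expanding $P$ in Legendre polynomials.

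**Lemma A.1.** *Let $f^*\in\mathcal F_r(\mathcal K_{d,q})$ with $1/2<r\le1$, and put $\varepsilon_n=(2q\kappa)^n/n!$. For each $\ell$,*
$$f^*(z,\mathbf x_{-\ell})=G_0(\mathbf x_{-\ell})+\sum_{a=1}^qe^{-a\kappa z^2}G_a(z,\mathbf x_{-\ell}),\qquad G_a=\sum_{n\ge0}g_{a,n}(\mathbf x_{-\ell})z^n,$$
*where $|f^*|\le1$, $|G_0|\le1$ and $|g_{a,n}|\le\varepsilon_n^r$. The numbers $\Delta_\ell=\sup|f^*-G_0|$ satisfy $\sum_\ell\Delta_\ell\le d$.*

*Proof.* Put $e_{a,n}(z)=\sqrt{(2a\kappa)^n/n!}\,z^ne^{-a\kappa z^2}$, with $0^0=1$. Then $\sum_ne_{a,n}(z)e_{a,n}(t)=e^{-a\kappa(z-t)^2}$, as in [18]. So $K$ has the feature map
$$\Psi(\mathbf x)=\Big(\sqrt{\theta_{\boldsymbol\alpha}}\prod_\ell e_{\alpha_\ell,n_\ell}(x_\ell)\Big)_{\boldsymbol\alpha,\mathbf n},$$
whose values are unit vectors. Let $\Sigma=\mathbb E\,\Psi\otimes\Psi$. The polar decomposition of the map $v\mapsto\langle v,\Psi\rangle$ into $L^2_\rho$ gives $f^*=\langle v,\Psi\rangle$, with $v=\Sigma^{r-1/2}v_0$ and $\|v_0\|\le1$. In particular $\|v\|\le1$.

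Let $P$ project onto the entries with $\alpha_\ell=a$ and $n_\ell=n$. Then $\|P\Psi(\mathbf x)\|^2\le\varepsilon_n$. For a unit vector $u$ in the range of $P$, Jensen's inequality gives
$$\|\Sigma^{r-1/2}u\|^2\le\langle u,\Sigma u\rangle^{2r-1}\le\varepsilon_n^{2r-1}.$$
Hence $\|Pv\|\le\varepsilon_n^{r-1/2}$. Also $\langle Pv,\Psi(z,\mathbf x_{-\ell})\rangle=z^ne^{-a\kappa z^2}g_{a,n}(\mathbf x_{-\ell})$, with $|g_{a,n}|\le\|Pv\|\varepsilon_n^{1/2}\le\varepsilon_n^r$. The entries with $\alpha_\ell=0$ give $G_0$.

Let $P_\ell$ project onto the entries with $\alpha_\ell\ne0$. Then $\Delta_\ell\le\|P_\ell v\|(\sum_{\boldsymbol\alpha:\alpha_\ell\ne0}\theta_{\boldsymbol\alpha})^{1/2}$. Each $\boldsymbol\alpha$ is counted for at most $d$ values of $\ell$, so the Cauchy–Schwarz inequality gives the last claim. □

**Lemma A.2.** *Let $r>1/2$, and let $H_1,\dots,H_k$ be entire functions whose $n$th Taylor coefficients are bounded by $A^{n+1}(n!)^{-r}$. Suppose that for some constant $c_0$,*
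$$\Big|c_0+\sum_{b=1}^ke^{-b\kappa z^2}H_b(z)\Big|\le\delta\qquad\text{for all complex }|z|\le2 .$$
*Then $|H_b|\le C\delta^\xi$ on $[-1,1]$ for every $b$ and every $0<\xi<\frac{2r-1}{k+2r-1}$. The constant depends only on $A,k,\kappa,r,\xi$.*

*Proof.* We may assume $0<\delta\le1$. Write $H_b(z)=h_b^0(z^2)+zh_b^1(z^2)$ and treat the even and odd parts separately. For either part, the maximum principle shows that
$$\phi(s)=\text{const}+\sum_{b=1}^ke^{\lambda_bs}h_b(s),\qquad\lambda_b=-b\kappa,$$
satisfies $|\phi|\le\delta$ on $|s|\le4$. The $j$th coefficient of $h_b$ is at most $C^{j+1}(j!)^{-2r}$. With $D=d/ds$, it follows that on $[0,1]$,
$$|D^i\phi|\le i!\,\delta,\qquad|D^ih_b|\le\sum_{j\ge i}\frac{C^{j+1}(j!)^{1-2r}}{(j-i)!}\le C^{i+1}(i!)^{1-2r}.\tag{2}$$

Fix $b$ and $n\ge1$. Let $R(\lambda)=\lambda\prod_{b'\ne b}(\lambda-\lambda_{b'})^n$. Let $Q$ be the product of $R$ and the Taylor polynomial of $1/R$ at $\lambda_b$ of degree $n-1$. Then $\deg Q\le kn$ and $Q(0)=0$. Moreover $Q-1$ vanishes to order $n$ at $\lambda_b$, and $Q$ vanishes to order $n$ at every other $\lambda_{b'}$.

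On the circle $|\lambda-\lambda_b|=\kappa/2$ we have $|1/R|\le C^n$. So the coefficients of $Q$, expanded about $0$ or about any $\lambda_{b'}$, are at most $C^n$. Since $Q(D)(e^{\lambda s}h)=e^{\lambda s}Q(\lambda+D)h$,
$$Q(D)\phi=e^{\lambda_bs}h_b+\sum_{b'=1}^ke^{\lambda_{b'}s}\sum_{i=n}^{kn}Q_{b',i}D^ih_{b'},\qquad|Q_{b',i}|\le C^n .$$
By (2) and $(kn)!\le k^{kn}(n!)^k$,
$$\sup_{[0,1]}|h_b|\le C^n\big((n!)^k\delta+(n!)^{1-2r}\big).$$
Take the least $n$ with $(n!)^{k+2r-1}\ge1/\delta$. The right side is then at most $C^n\delta^{(2r-1)/(k+2r-1)}$, and (F1) absorbs the factor $C^n$. □

*Proof of Theorem 4.1.* By Lemma A.1,
$$V_\ell(z)=H_0+\sum_{b=1}^{2q}e^{-b\kappa z^2}H_b(z),\qquad H_b=\sum_{a+a'=b}\int G_aG_{a'}\,d\rho_{-\ell},$$
where $H_0\le1$ is a constant. Since $1/(j!(n-j)!)\le2^n/n!$, the $n$th coefficient of $H_b$ is at most $C^{n+1}(n!)^{-r}$. That of $e^{-b\kappa z^2}$ is at most $C^n(n!)^{-1/2}$. Hence $V_\ell=\sum_nv_nz^n$ with $|v_n|\le C^{n+1}(n!)^{-1/2}$.

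Let $N\le J$ be the least positive integer with $N!\ge\tau^{-2}$. Then $\sum_{n>N}2^n|v_n|\le C^N\tau$. Put $P=\sum_{n=1}^Nv_nz^n$ and $\Lambda=\sum_{n=1}^N|v_n|$. The hypothesis and the tail bound give $|\operatorname{Cov}(P(x_\ell),x_\ell^n)|\le C^N\tau$ for $n\le N$. By (F2) and $\rho_\ell\ge1/B$,
$$\Lambda^2\le C^N\operatorname{Var}P(x_\ell)=C^N\sum_{n=1}^Nv_n\operatorname{Cov}(P(x_\ell),x_\ell^n)\le C^N\Lambda\tau .$$
Therefore, for every $\varepsilon>0$,
$$\sup_{|z|\le2}|V_\ell(z)-V_\ell(0)|\le C^N\tau\le C_\varepsilon\tau^{1-\varepsilon}.\tag{3}$$
Lemma A.2 with $k=2q$ now gives $|H_b|\le C\tau^{q\zeta}$ on $[-1,1]$ for $b\ge1$.

Fix $z\in[-1,1]$, and consider the polynomial $\Gamma(u)=\sum_{a=0}^qu^aG_a(z,\cdot)$ with values in $L^2(\rho_{-\ell})$. For real $|u|\le\tau^{-\zeta/2}$,
$$\|\Gamma(u)\|^2=H_0+\sum_{b=1}^{2q}u^bH_b(z)\le C .$$
Lagrange interpolation at $q+1$ equally spaced points of this interval gives $\|G_a(z,\cdot)\|\le C\tau^{a\zeta/2}$. Thus $\|f^*(z,\cdot)-G_0\|^2\le C\tau^\zeta$ for every $z$, which bounds $I_\ell$.

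For a kernel in $\mathcal G_d$, either $I_\ell=0$ or $G_0=0$. In the second case $V_\ell=e^{-2\kappa z^2}H_2$. Apply Lemma A.2 to (3) with $k=1$ and with $2\kappa$ in place of $\kappa$. This gives $I_\ell\le4\sup_{[-1,1]}V_\ell\le C\tau^\zeta$ for every $\zeta<(2r-1)/(2r)$. □

*Proof of Theorems 4.2 and 4.3.* Let $T=\sqrt{m/\log(pm)}$. Since $\omega_\ell\le B^2$, truncation changes each mean in (1) by at most $B^2M/T$. The truncated variables are bounded by $B^2T$ and have variance at most $B^4M$. Apply Bernstein's inequality to the $p(2J+1)$ averages. If $C_0$ is large, the event
$$\mathcal E=\Big\{\max_{\ell,j}|\hat c_{\ell j}-c_{\ell j}|\le\tau/4\Big\}$$
has probability at least $1-1/m$.

An inactive variable has $c_{\ell j}=0$, so $\hat S\subset S^*$ on $\mathcal E$. Since $J!\ge m\ge\tau^{-2}$, Theorem 4.1 gives $I_\ell\le C_1\tau^\zeta$ for $\ell\notin\hat S$ on $\mathcal E$. This proves the first claim of Theorem 4.2. Also $|c_{\ell j}|\le\sup_{[-1,1]}|V_\ell-H_0|\le2\Delta_\ell$, so $|\hat S|\le8d/\tau$ on $\mathcal E$.

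Condition on the first half of the sample. Let $f_\gamma$ be the population ridge solution for $\hat K$, and let $\hat\Sigma$ be the empirical covariance operator. As in [16],
$$\hat f-f_\gamma=(\hat\Sigma+\gamma)^{-1}\frac1m\sum_i(Z_i-\mathbb EZ_i),\qquad Z_i=(y_i-f_\gamma(\mathbf x_i))\hat K(\mathbf x_i,\cdot).$$
We have $\hat K(\mathbf x,\mathbf x)=1$ and $\mathbb E(y-f_\gamma)^2\le\mathbb Ey^2$. Hence $\mathbb E\|\hat f-f_\gamma\|^2\le\sqrt M/(m\gamma^2)$. For every $h\in\mathcal H_{\hat K}$ this gives
$$\mathbb E\|\hat f-f^*\|^2\le2\|h-f^*\|^2+2m^{-1/3}\big(\|h\|_{\hat K}^2+\sqrt M\big).\tag{4}$$

Outside $\mathcal E$ take $h=0$, which contributes $C/m$ to the risk. On $\mathcal E$, let $h$ be the average of $f^*$ over the coordinates outside $\hat S$ under $\bar\rho=\bigotimes_\ell\rho_\ell$. Fixing those coordinates puts $f^*$ in the unit ball of the kernel $\sum_{\boldsymbol\alpha}\theta_{\boldsymbol\alpha}\prod_{\ell\in\hat S}K_\ell^{\alpha_\ell}$. This kernel is dominated by $(1+q|\hat S|)^d\hat K$, so $\|h\|_{\hat K}^2\le(1+q|\hat S|)^d$.

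If $|S^*|\le p_*$, the densities of $\mathbf x_{S^*}$ under $\rho$ and $\bar\rho$ both lie in $[B^{-p_*},B^{p_*}]$. The Efron–Stein inequality under $\bar\rho$ gives
$$\|h-f^*\|^2\le B^{4p_*}\sum_{\ell\in S^*\setminus\hat S}I_\ell\le C\tau^\zeta .$$
Since $|\hat S|\le p_*$ and $\zeta/2<1/3$, (4) proves Theorem 4.3(a).

For independent predictors, use $\sqrt{I_\ell}\le2\Delta_\ell$ to get
$$\|h-f^*\|^2\le\sum_{\ell\notin\hat S}I_\ell\le2d\sqrt{C_1\tau^\zeta}.$$
With $|\hat S|\le8d/\tau$, this proves Theorem 4.3(b).

Finally, if $\hat S=S^*$ and $|S^*|\le p_*$, then $h=f^*$ and (4) gives $\mathbb E\|\hat f-f^*\|_U^2\le Cm^{-1/3}$. By Markov's inequality, $\|\hat f-f^*\|_U\le m^{-1/12}$ with probability at least $1-Cm^{-1/6}$. The components are orthogonal projections, so each has error at most $m^{-1/12}$. This proves the second claim of Theorem 4.2. □

## Appendix B. Proof of Theorem 5.1

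Fix $A$. Let $k\ge2$ be given by the sparse parity hypothesis for a sufficiently large absolute multiple of $A$. A learner may ignore observations, so we may assume that $m$ exceeds any fixed constant.

The designs consist of $n$ independent blocks $\mathbf u_i\in[-1,1]^b$. The blocks have a common law $\mu$ whose density is bounded above and below, so (A1) holds. It suffices to consider $p=bn$. A *placement* of a function of $k$ blocks is its evaluation at $k$ distinct blocks of $\mathbf x$.

Write $\mathbb E_i$ for integration over block $i$. For a function $f$ of $k$ blocks, define
$$\mathcal L(f)=\sum_{j\ge1}\max_{i\le k}\|\mathbb E_if^j-\mathbb Ef^j\|_\infty .$$

**Lemma B.1.** *There is $c=c(k)>0$ with the following property. Suppose that for all large $m$ there are functions $f,f^*$ of $k$ blocks and a constant $a$ such that:*

1. *$f$ is a sum of boundedly many explicit products of functions of single blocks, and the supremum norms of these products sum to at most $c$;*
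2. *$\|f^*-a-f\|+\mathcal L(f)\le cm^{-1/2}$;*
3. *$v=\operatorname{Var}f\ge1/m$.*

*Then, under the sparse parity hypothesis, every $A$-learner has risk at least $cv$ on some placement of $f^*$, for infinitely many $p$.*

*Proof.* The logistic density $\varphi(y)=1/(4\cosh^2(y/2))$ satisfies
$$\varphi(y-h)/\varphi(y)=\big(\cosh(h/2)-\tanh(y/2)\sinh(h/2)\big)^{-2}.$$
For complex $|h|\le1$, the bracket is within $e^{1/2}-1<2/3$ of $1$. The ratio therefore has modulus between $1/3$ and $9$. It equals $1+\sum_{j\ge1}\gamma_j(y)h^j$ with $|\gamma_j|\le9$. With $\bar\varphi(y)=\mathbb E\varphi(y-f)$, we obtain
$$\varphi(y-f)=\bar\varphi(y)+\varphi(y)\sum_{j\ge1}\gamma_j(y)(f^j-\mathbb Ef^j).\tag{5}$$

Let $\Xi_j=\prod_{i=1}^k(\mathrm{Id}-\mathbb E_i)f^j$. Expanding the product of operators gives
$$\sum_j\|\Xi_j-(f^j-\mathbb Ef^j)\|_\infty\le2^k\mathcal L(f).\tag{6}$$
By condition 1, $f^j$ is a sum of products whose norms sum to at most $c^j$. Centering each factor shows that $\Xi_j/(2^kc^j)$ is the mean of a random product $\prod_{i=1}^k\psi_i(\mathbf u_i)$, where $|\psi_i|\le1$ and $\int\psi_i\,d\mu=0$.

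Assign independent uniform colours $\operatorname{col}(i)\in\{1,\dots,k\}$ to the $n$ indices. With probability $k!/k^k$, the hidden set $S$ has one index of each colour and so defines a placement. Assume this happens. Transform each parity example $(\boldsymbol\sigma,\sigma_0)$ as follows.

* Draw $j\ge1$ with probability $2^{-j}$, and then draw the corresponding $\psi_1,\dots,\psi_k$.
* Let $f'$ be the value of $f$ at fresh blocks, and put $y=f'+\epsilon$.
* Draw a sign $\xi$ with mean $2^{k+1}(2c)^j\gamma_j(y)\varphi(y)/\varphi(y-f')$. This number lies in $[-1,1]$ when $c$ is small.
* Put $\tilde\sigma_i=\xi\sigma_0\sigma_i$ if $\operatorname{col}(i)=1$, and $\tilde\sigma_i=\sigma_i$ otherwise.
* Draw the blocks $\mathbf u_i$ independently from $(1+\tilde\sigma_i\psi_{\operatorname{col}(i)})\,d\mu$.

Condition on the first three steps. The mean of $\prod_{i\in T}\tilde\sigma_i$ is $\xi/2$ for $T=S$ and is zero for every other nonempty $T$. The blocks therefore have density $1+\frac\xi2\prod_{i\in S}\psi_{\operatorname{col}(i)}(\mathbf u_i)$ relative to $\rho$. After averaging, $(\mathbf x,y)$ has density
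$$\bar\varphi(y)+\varphi(y)\sum_j\gamma_j(y)\Xi_j .$$
By (5) and (6), its ratio to $\varphi(y-f)$ is within $27\cdot2^kcm^{-1/2}$ of $1$.

A logistic shift by $h$ has Kullback–Leibler divergence at most $h^2/4$. Apply Pinsker's inequality twice, once for the ratio above and once for replacing $a+f$ by $f^*$. For small $c$, the $m$ pairs $(\mathbf x,y+a)$ are within total variation $1/10$ of a sample from the placement of $f^*$.

Suppose the learner has risk below $cv$ on all placements, for all large $p$. Run it on these pairs, and let $g$ be $\hat f-a$ clipped to $[-1,1]$. With probability at least $4/5$, we have $\|g-f\|\le(\sqrt{10c}+c)\sqrt v$.

The norm $\|f-\mathbb E_if\|$ is zero for $i\notin S$ and at least $(1-c)\sqrt v$ for $i\in S$. Resampling block $i$ estimates $\|g-\mathbb E_ig\|^2$ to within $v/10$ from $O(m^2\log n)$ evaluations. For small $c$, the $k$ largest estimates identify $S$ with high probability.

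The procedure takes time $O(n^{3A+2})$ and succeeds with probability bounded below in terms of $k$. Repeating it and checking the candidates on fresh examples contradicts the hypothesis. □

*A common step.* Let $F$ be a fixed nonconstant finite sum of bounded products with $\mathcal L(F)=0$. Let $K$ be a kernel on the $k$ blocks. Suppose that some $u$ and some constant $a$ satisfy
$$\|u\|_K\le R,\qquad\|u-a-F\|\le m^{-1/2},\qquad 1\le R^2\le C(\log m)^k .$$
For $1/2\le r\le1$, put $\lambda=m^{-1/(2r)}$ and $\beta=c'\lambda^{r-1/2}/R$. Define $f^*=\beta\,\mathbf 1_{[\lambda,1]}(L_K)u$. The spectral theorem gives
$$\|L_K^{-r}f^*\|\le c',\qquad\|f^*-\beta u\|\le c'm^{-1/2}.$$
For small $c'$, Lemma B.1 applies with $f=\beta F$. It gives the lower bound
$$c\,R^{-2}m^{-(2r-1)/(2r)}.\tag{7}$$

To construct $u$ we use the Fourier description of the Gaussian RKHS. If $u\in L^2(\mathbb R^{\mathbf s})$ has spectrum in $[-6,6]^{\mathbf s}$ and $\operatorname{supp}\boldsymbol\alpha=\mathbf s$, then $\|u\|_{K^{\boldsymbol\alpha}}\le C\|u\|_{L^2(\mathbb R^{\mathbf s})}$. For $d\ge bk$, each of $\mathcal P_d$ and $\mathcal A_d$ contains a kernel on the $bk$ variables that has a monomial with every nonempty support. Equal weights give such a kernel.

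*Proof of (a).* With quaternion units $\mathbf i,\mathbf j,\mathbf k$ and $\varrho=\sqrt{x^2+4\pi^2}$, define
$$U_1(x)=e^{2\pi\mathbf j-x\mathbf i}\,e^{x\mathbf i}=\Big(\cos\varrho+\frac{\sin\varrho}{\varrho}(2\pi\mathbf j-x\mathbf i)\Big)e^{x\mathbf i}.$$
This is the classical Rabi propagator. For real $x$ it lies in the group $\mathbb S^3$ of unit quaternions. Direct calculation gives $U_1(0)=1$ and $U_1'(0)=\mathbf i$.

The coordinates of $U_1$ are entire of exponential type at most $2$. Since $\varrho=|x|+O(1/|x|)$, we have $U_1(x)=1+O(1/|x|)$ on the real line. By the Paley–Wiener theorem, the coordinates of $U_1-1$ lie in $L^2(\mathbb R)$ and have spectrum in $[-2,2]$. Define $U_2$ and $U_3$ by permuting the units cyclically.

For small $\delta>0$, the map $(x_1,x_2,x_3)\mapsto U_1(\delta x_1)U_2(\delta x_2)U_3(\delta x_3)$ is a diffeomorphism from a neighbourhood of the cube onto its image. It sends the uniform law to a law with bounded Haar density, and this density is bounded below near $1$. The group is compact and connected, so some convolution power of the density is bounded above and below everywhere. Call this power $h$.

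Let $W(\mathbf u)$ be the corresponding product of such triples in distinct variables. Let $\mu$ have density $1/h(W(\mathbf u))$. Then $W$ is Haar distributed under $\mu$. Put
$$F=\operatorname{Re}\big(W(\mathbf u_1)\cdots W(\mathbf u_k)\big).$$
Given all blocks but one, the product is Haar distributed. Hence $\mathcal L(F)=0$ and $\operatorname{Var}F=1/4$.

Write each factor $U$ as $1+(U-1)$ and expand. This expresses $F-1$ as a finite sum of square integrable band-limited functions of nonempty sets of variables. Thus $u=F-1$ lies in $\mathcal H_K$, and (7) holds with constant $R$. This proves (a) for $r\ge1/2$. The case $r<1/2$ follows because the classes are nested. □

For a small multiple of $F-1$, every $V_\ell$ is constant. So the conclusion of Theorem 4.1 fails at $r=1/2$, without any complexity hypothesis.

*Proof of (b).* Take $b=1$, uniform $\mu$ and $F=\cos(\pi\sum_{i=1}^kx_i)$. Then $\mathcal L(F)=0$. For $\mathcal G_d$, use the Gaussian kernel on these $k$ variables.

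The function $(\sin(x/j)/(x/j))^{2j}$ has spectrum in $[-2,2]$. Its integral is at least $1$, and its integral over $|x|>2j$ is at most $4^{1-j}$. Normalize it to a density and convolve it with the indicator of $[-2j-1,2j+1]$. The result $\chi_j$ satisfies $|\chi_j-1|\le4^{1-j}$ on $[-1,1]$ and $\int\chi_j^2\le4j+2$. Hence $u_j=F\prod_i\chi_j(x_i)$ satisfies
$$\|u_j-F\|\le C4^{-j},\qquad\|u_j\|_K^2\le Cj^k .$$
Taking $j$ of order $\log m$ in (7) proves the claim for $r\ge1/2$.

For $r<1/2$, we have $\|L_K^{-r}w\|\le\|w\|^{1-2r}\|w\|_K^{2r}$. So the series $\sum_j\|L_K^{-r}(u_{j+1}-u_j)\|$ converges, and $F$ lies in the range of $L_K^r$. Apply Lemma B.1 with $f=f^*=\beta F$ for a small constant $\beta$. □

## Appendix C. Proof of Theorem 5.2

The bound (7) pays for an approximation error to first order. We now build an approximation whose first-order contribution to $\mathcal L$ cancels. We begin with a bound on source norms.

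**Lemma C.1.** *Let $K=e^{-\kappa|\mathbf x-\mathbf t|^2}$ in a fixed number of variables. Suppose that $\rho$ has density bounded above and below, and let $0<r<1$. If $|\mathbf n|=j$, then $u=e^{-\kappa|\mathbf x|^2}\mathbf x^{\mathbf n}$ satisfies $\|L_K^{-r}u\|\le C^{j+1}(j!)^r$.*

*Proof.* Let $i\ge j$. By (F2) there is $g_i$ with $\|g_i\|\le C^{i+1}$ such that, for every polynomial $P$ of degree at most $i$, the integral $\int e^{-\kappa|\mathbf t|^2}g_iP\,d\rho$ is the coefficient of $\mathbf t^{\mathbf n}$ in $P$.

Put $u_i=\mathbf n!(2\kappa)^{-j}L_Kg_i$ and $u_{j-1}=0$. Taylor expansion of $e^{2\kappa\mathbf x\cdot\mathbf t}$ gives $\|u_i-u\|\le C^{i+1}j!/i!$. Also $\|L_K^{-1}u_i\|\le C^{i+1}j!$. Apply the inequality $\|L_K^{-r}w\|\le\|w\|^{1-r}\|L_K^{-1}w\|^r$ to $w=u_i-u_{i-1}$ and sum:
$$\|L_K^{-r}u\|\le\sum_{i\ge j}C^{i+1}j!\,(i!)^{r-1}\le C^{j+1}(j!)^r.\qquad\square$$

**Step 1: the design.** Fix an integer $\nu\ge2k$ with $k/\nu<\varepsilon$. Put $N=4\nu$ and $J_0=\lceil4/(2r-1)\rceil$. A block has $b=kN^k$ coordinates, indexed by pairs $(i,\mathbf a)$ with $1\le i\le k$ and $\mathbf a\in\{1,\dots,N\}^k$. Set $d=kb$ and define the phases
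$$\phi_{i,\mathbf a}(\mathbf u)=\Omega u_{(i,\mathbf a)}+a_i|\mathbf u|^2 .$$
For a large constant $\Omega$, the map $\boldsymbol\phi/\Omega$ is $C^1$-close to the identity. So $\boldsymbol\phi$ is a diffeomorphism of the cube onto a bounded set containing $[-\pi,\pi]^b$. Modulo $2\pi$, it sends the uniform law to a law with density bounded above and below. Reweighting as in Appendix B gives a law $\mu$ under which the phases are independent and uniform. Put
$$\Phi_{\mathbf a}=\sum_{i=1}^k\phi_{i,\mathbf a}(\mathbf u_i),\qquad F=N^{-k}\sum_{\mathbf a}\cos\Phi_{\mathbf a}.$$
Then $\mathcal L(F)=0$ and $\operatorname{Var}F=N^{-k}/2$.

For a function $h$ of one block, let $\Pi h$ be the vector of integrals $\int he^{\mathrm i\mathbf n\cdot\boldsymbol\phi}d\mu$, over integer vectors with $0<\|\mathbf n\|_1\le J_0$. Then $\Pi1=0$. These characters are orthonormal, and polynomials are dense in $L^2_\mu$. So $\Pi$ has a linear right inverse $\Lambda$ with values in a fixed finite-dimensional space of polynomials.

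From now on $t$ is a large integer, $\eta=t^{-t}$ and $\lambda_a=-\kappa-\mathrm ia$ for $1\le a\le N$. We write $X\lesssim Y$ for $|X|\le C^tY$, with $C$ independent of $t$. Bounds on functions are uniform on the real cube unless another set is named.

**Step 2: Hermite–Padé approximation.** Let $|c_a|\le1$ and $1\le l\le\nu$. We construct polynomials $P_a$ of degree below $(l+1)t$, with $P_a\lesssim1$ on the disc $|s|\le bt$. The functions $g_a(s)=e^{\lambda_as}P_a(s)$ will satisfy
$$g_a-c_a\lesssim\eta^l,\qquad\sum_a(g_a-c_a)\lesssim\eta^N\qquad\text{on }[0,b].\tag{8}$$

Let $T_a$ be the Taylor polynomial of $c_ae^{-\lambda_as}$ of degree $lt-1$, and write
$$s^{-lt}\sum_a(c_a-e^{\lambda_as}T_a(s))=\sum_{j\ge0}R_js^j .$$
Cauchy's estimate on $|s|=t$ gives $j!R_j\lesssim\eta^l$ for $j<Nt$.

Let $D(\lambda)=\prod_a(\lambda-\lambda_a)^t$. Let $E$ be the polynomial part of $D(\lambda)\sum_{j<Nt}j!R_j\lambda^{-j-1}$. The residue of $e^{\lambda s}E(\lambda)/D(\lambda)$ at $\lambda_a$ has the form $e^{\lambda_as}\tilde P_a(s)$, with $\deg\tilde P_a<t$. Integration over $|\lambda-\lambda_a|=1/2$ gives $\tilde P_a\lesssim\eta^l$ on $|s|\le bt$.

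At infinity, $E/D=\sum_{j<Nt}j!R_j\lambda^{-j-1}+O(\lambda^{-Nt-1})$. The residues therefore sum to $\sum_{j<Nt}R_js^j+O(s^{Nt})$.

Take $P_a=T_a+s^{lt}\tilde P_a$. Then $P_a\lesssim1$ and $g_a\lesssim1$ on $|s|\le bt$. At zero, $g_a-c_a$ vanishes to order at least $lt$, and the sum over $a$ vanishes to order at least $Nt$. The Schwarz lemma gives (8). We regard $g_a$ as a function of a block through $s=\sum_\iota u_\iota^2$.

**Step 3: removing the low characters.** Let $g_a^{(l)}$ come from $c_a=1$ at level $l$. For each $a'$, let $g_{a,a'}$ come from $c_a=\mathbf 1_{a=a'}-1/N$ at level $1$. Consider
$$h_{a,l}=g_a^{(l)}+\sum_{a'}g_{a,a'}\,\Lambda\xi_{a'},\qquad\text{where }\sum_{a'}\xi_{a'}=0 .$$
Apply $\Pi$ to the correction term and subtract its average over $a$. This defines a linear map on the space of zero-sum tuples $\xi$. By (8), it differs from the identity by at most $C^t\eta$, so it has a bounded inverse for large $t$.

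Since $\Pi g_a^{(l)}\lesssim\eta^l$, there is $\xi\lesssim\eta^l$ for which $\Pi h_{a,l}$ does not depend on $a$. For this choice,
$$h_{a,l}-1\lesssim\eta^l,\qquad\frac1N\sum_ah_{a,l}-1\lesssim\eta^N,\qquad\Pi h_{a,l}\lesssim\eta^N.\tag{9}$$
The first two bounds come from (8). The third follows by applying $\Pi$ to the second.

Each $h_{a,l}$ is $e^{\lambda_a|\mathbf u|^2}$ times a polynomial of degree at most $2(l+1)t+C$. This polynomial is $\lesssim1$ on the polydisc of radius $\sqrt t$.

**Step 4: combining the blocks.** Put $\delta_{a,0}=h_{a,1}$, and $\delta_{a,l}=h_{a,l+1}-h_{a,l}$ for $1\le l<\nu$. Then $\delta_{a,l}\lesssim\eta^l$. Define
$$h_{\mathbf a}=\sum_{l_1+\dots+l_k<\nu}\ \prod_{i=1}^k\delta_{a_i,l_i}(\mathbf u_i),\qquad\tilde F=N^{-k}\sum_{\mathbf a}\operatorname{Re}\big(e^{\mathrm i\Phi_{\mathbf a}}h_{\mathbf a}\big).$$
The sum over all $l_i<\nu$ would equal $\prod_ih_{a_i,\nu}(\mathbf u_i)$, and each omitted term is $\lesssim\eta^\nu$. By (9), the average of $\delta_{a,l}$ over $a$ is within $C^t\eta^N$ of $\mathbf 1_{l=0}$. Hence
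$$\tilde F-F\lesssim\eta^\nu,\qquad N^{-k}\sum_{\mathbf a}h_{\mathbf a}-1\lesssim\eta^N.\tag{10}$$

Let $1\le j\le J_0$. The function $F^{j-1}e^{\mathrm i\Phi_{\mathbf a}}$ is a trigonometric polynomial of degree at most $j$ in the phases $\Phi$. By symmetry, its constant term is $\mathbb EF^j$ for every $\mathbf a$. Each other term contains, in every block, one of the characters defining $\Pi$. By (9),
$$\mathbb E_i\big[F^{j-1}e^{\mathrm i\Phi_{\mathbf a}}h_{\mathbf a}\big]-\mathbb EF^j\cdot\mathbb E_ih_{\mathbf a}\lesssim\eta^N .$$
Average over $\mathbf a$ and use (10) and $\mathbb E_iF^j=\mathbb EF^j$. This gives $\mathbb E_i[F^{j-1}(\tilde F-F)]\lesssim\eta^N$, which is the first-order cancellation. Expanding $\tilde F^j$ about $F$ now yields
$$\mathbb E_i\tilde F-\mathbb E\tilde F\lesssim\eta^{4\nu},\qquad\mathbb E_i\tilde F^j-\mathbb E\tilde F^j\lesssim\eta^{2\nu}\quad(2\le j\le J_0).\tag{11}$$

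**Step 5: the source norm.** Let $K$ be the Gaussian kernel on the $d$ variables of the $k$ blocks. The quadratic phases in $e^{\mathrm i\Phi_{\mathbf a}}$ cancel those in $h_{\mathbf a}$. So $e^{\mathrm i\Phi_{\mathbf a}}h_{\mathbf a}$ is the product of $e^{-\kappa|\mathbf x|^2}$, the exponential of a fixed linear form, and a polynomial of degree at most $j_0=2(\nu+2k)t+C$.

By Cauchy's estimate, the coefficients of degree $j$ of this polynomial are $\lesssim t^{-j/2}$. Expand the exponential and apply Lemma C.1:
$$\|L_K^{-r}\tilde F\|\lesssim\sum_{j\le j_0}\sum_{i\ge0}C^{i+j}\,\frac{t^{-j/2}((i+j)!)^r}{i!}\lesssim\eta^{-(2r-1)(\nu+2k)}.$$
The last step uses $(i+j)!\le2^{i+j}i!\,j!$, the bound $j!\le(Ct)^j$, and $r<1$.

**Step 6: conclusion.** Put $f=f^*=\beta\tilde F$, where $\beta=C_2^{-t}\eta^{(2r-1)(\nu+2k)}$. For a large constant $C_2$, Step 5 shows that every placement of $f^*$ lies in $\mathcal F_r(\mathcal G_d)$.

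The function $\tilde F$ is a sum of boundedly many real products, each $\lesssim1$. So condition 1 of Lemma B.1 holds for large $t$. Also $|\tilde F|\le2$ and $\beta\le\eta^{(2r-1)\nu}$. By (11),
$$\mathcal L(f)\lesssim\beta\eta^{4\nu}+\beta^2\eta^{2\nu}+\beta^{J_0}\lesssim\eta^{4r\nu}.$$

Take the least $t$ for which the resulting bound $C^t\eta^{4r\nu}$ is at most $cm^{-1/2}$. This gives condition 2, with $\eta=m^{-1/(8r\nu)+o(1)}$. By (10), $\operatorname{Var}\tilde F\to N^{-k}/2$, so
$$\operatorname{Var}f=m^{-\frac{2r-1}{4r}\left(1+\frac{2k}{\nu}\right)+o(1)} .$$
For large $m$ this exceeds both $1/m$ and $m^{-(2r-1)/(4r)-\varepsilon}$. Lemma B.1 completes the proof. □
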